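\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}

\title{Upper and Lower Bounds on the Sample Complexity\\ of Testing the Manifold Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

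\begin{document}
\maketitle

\begin{abstract}
The manifold hypothesis asserts that data lie near a smooth manifold of low dimension. Fefferman, Mitter and Narayanan showed that it can be tested for any distribution on the unit ball of a Hilbert space. For manifolds of dimension $d$ with fixed bounds on volume and reach, and for mean squared distance $\eps$, their test uses about $\eps^{-2-d/2}$ samples. The optimal dependence on $\eps$ has remained open. We show that it is $\eps^{-\max(1,d/4)}$ for testing, and $\eps^{-\max(2,d/2)}$ for finding a manifold with excess error $\eps$. For each $d$, our upper and lower bounds agree up to logarithmic factors, jointly in the accuracy, the volume and the reach. The upper bounds rest on a counting argument: the distances from a sample to a manifold can be recovered from a histogram with few entries and a little side information.
\end{abstract}

\tableofcontents

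\section{Introduction}

The manifold hypothesis is the working assumption behind much of nonlinear dimension reduction. Its linear version goes back to \citet{pearson}: Principal Component Analysis (PCA) selects the subspace with the smallest mean squared distance to the data. Replacing the subspace with a curve or a surface gives principal curves and principal manifolds \citep{hastie,kegl,smola}. The ambient dimension is often very large, and it may be infinite when the data are embedded through a kernel. Guarantees should therefore not depend on it.

\citet{nm} and \citet{fmn} turned the hypothesis into a statistical question. Given samples from an arbitrary distribution on the unit ball, is there a manifold of dimension $d$, volume at most $V$ and reach at least $\tau$ whose mean squared distance to the data is about $\eps$? Can one find a nearly optimal such manifold? They answered both questions with a sample size that does not depend on the ambient dimension. \citet{nm} also showed that the dependence on volume and curvature is unavoidable at constant accuracy. As $\eps\to0$, the bound of \citet{fmn} grows like $\eps^{-2-d/2}$. To our knowledge it has been neither improved nor matched by a lower bound.

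Other results assume that the data are drawn on or very near a manifold. \citet{canas}, \citet{mms} and \citet{liao} bound the error of piecewise linear approximations in such models. When the data lie on the manifold with a density bounded above and below, the minimax Hausdorff error from $m$ samples is $(\log m/m)^{2/d}$ \citep{genovese,kim,al}. A test cannot use these results, since their assumption is the statement being tested.

Our counting argument resembles one of \citet{hgs}. They observed that, on a finite data space, the output of kernel PCA is determined by a histogram. Histograms are counted by placing balls into boxes, and a uniform prior over them gives a fast-rate bound on the reconstruction error. Our data space is infinite and the set of manifolds is uncountable, so we have to construct the histogram. Its boxes are a finite dictionary built from the sample. Its number of balls is governed by the sum of the squared corrections between tangent planes at successive scales. The fine corrections are small, and this is where the saving comes from.

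\paragraph{Our contributions.} Define
\begin{equation}\label{eq:Phi}
\Phi(\alpha)=\frac{V}{\tau^d\alpha^2}+\frac{V}{(\tau\alpha)^{d/2}} .
\end{equation}
We prove that about $\Phi(\alpha)$ samples determine the root mean squared distance to every manifold in the class to within $\alpha$. We then show that, up to logarithmic factors, the sample complexity of testing the manifold hypothesis is $\Phi(\sqrt\eps)$, and that of fitting a manifold with excess error $\eps$ is $\Phi(\eps)$. Both problems change behaviour at $d=4$.

\paragraph{Outline.} Section~\ref{sec:background} defines the two problems and states the earlier bounds. Section~\ref{sec:results} contains our theorems, which are proved in Section~\ref{sec:proofs}.

\section{Notation and background}\label{sec:background}

Throughout, $\cH$ is a separable real Hilbert space of infinite dimension. Upper bounds in $\cH$ apply to every $\R^D$ by inclusion. The sample $S=(x_1,\dots,x_m)$ is drawn independently from a distribution $\mu$ on the unit ball of $\cH$. We write $[m]=\{1,\dots,m\}$, $\mathbb{B}^d$ for the closed unit ball of $\R^d$, and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm.

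The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d$ and, in statements about testing, on the slack $A$ defined below. The notation $a\lesssim b$ means $a\le Cb$.

\paragraph{On manifolds with positive reach.} The reach of a set is the largest $r$ such that every point at distance less than $r$ from the set has a unique nearest point in it. Let $M$ be a compact submanifold without boundary, with tangent spaces $T_pM$. It has reach at least $\tau$ if and only if
\begin{equation}\label{eq:federer}
\dist(q,\,p+T_pM)\le\frac{\|q-p\|^2}{2\tau}\qquad\text{for all }p,q\in M .
\end{equation}
This is \citet[Theorem 4.18]{federer}; see \citet{fmn} for Hilbert spaces.

\begin{definition}
The class $\cG=\cG(d,V,\tau)$ consists of the nonempty compact $d$-dimensional $C^2$ submanifolds without boundary that lie in the unit ball of $\cH$, have volume at most $V$, and have reach at least $\tau$. They need not be connected.
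\end{definition}

We assume $d\ge1$, $\tau\le1$ and $K:=V/\tau^d\ge1$. With this notation,
\[
\Phi(\alpha)=K\alpha^{-2}+K(\tau/\alpha)^{d/2}.
\]

\paragraph{On testing and fitting.} The reconstruction error of $M$ and its empirical version are
\[
L(M)=\E_{x\sim\mu}\big[\dist(x,M)^2\big],\qquad
\hat L(M)=\frac1m\sum_{i=1}^m\dist(x_i,M)^2 .
\]
Both lie in $[0,4]$. Suprema and infima over $\cG$ can be restricted to a countable subfamily that is dense for the Hausdorff distance, so they are measurable.

\begin{definition}[Testing]\label{def:test}
Fix a slack $A>1$. We let $m_{\rm test}(\eps)$ be the smallest $m$ for which some test, for every $\mu$ and with probability at least $2/3$,
\begin{itemize}
\item accepts if $\inf_{M\in\cG(d,V,\tau)}L(M)\le\eps$;
\item rejects if $\inf_{M\in\cG(d,AV,\tau/A)}L(M)\ge A\eps$.
\end{itemize}
\end{definition}

Up to a renaming of the parameters, this is the problem posed by \citet{fmn}.

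\begin{definition}[Fitting]
We let $m_{\rm fit}(\eps)$ be the smallest $m$ for which some estimator $\hat M$ with values in $\cG$ satisfies $\E L(\hat M)\le\inf_{\cG}L+\eps$ for every $\mu$.
\end{definition}

\paragraph{Previous results.} We will compare our bounds with two theorems. The first is the statistical basis of the known test.

\begin{theorem}[\citealp{fmn}, Theorem 1]\label{th:fmn}
Let $U=CV\big(\tau^{-d}+(\tau\eps)^{-d/2}\big)$. If
\[
m\ge C\left(\frac{U}{\eps^2}\log^4\frac U\eps+\frac{\log(1/\delta)}{\eps^2}\right),
\]
then with probability at least $1-\delta$, a manifold $\hat M$ minimising $\hat L$ over $\cG$ to within $\eps/2$ satisfies $L(\hat M)\le\inf_\cG L+\eps$.
\end{theorem}

The second concerns linear subspaces.

\begin{theorem}[\citealp{hgs}, Theorem 3.1]\label{th:hgs}
Let a finite data space $\mathcal Z$ be embedded in the unit ball by a kernel, and let $\hat V$ be the kernel PCA subspace of a fixed dimension. With probability at least $1-\delta$,
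\[
L(\hat V)\le\hat L(\hat V)+\sqrt{\frac{2\hat L(\hat V)\,\xi}{m}}+\frac{2\xi}{m},
\qquad
\xi=\log\binom{|\mathcal Z|+m-1}{|\mathcal Z|-1}+\log\frac{4\sqrt m}{\delta}.
\]
\end{theorem}

The binomial coefficient is the number of histograms with $m$ balls and $|\mathcal Z|$ boxes.

\section{Main results}\label{sec:results}

\subsection{Counting histograms yields a fast rate for all manifolds at once}

\begin{theorem}\label{th:uniform}
Let $\alpha,\delta\in(0,1]$ and suppose that
\[
m\ge C\left(\Phi(\alpha)\log^5\big(e\Phi(\alpha)\big)+\frac{\log(1/\delta)}{\alpha^2}\right).
\]
For every $\mu$, with probability at least $1-\delta$,
\[
\sup_{M\in\cG}\left|\sqrt{L(M)}-\sqrt{\hat L(M)}\right|\le\alpha .
\]
In particular, on this event every $M\in\cG$ satisfies
\begin{equation}\label{eq:fast}
L(M)\le\hat L(M)+2\alpha\sqrt{\hat L(M)}+\alpha^2 .
\end{equation}
\end{theorem}

\paragraph{Comparison with \citet{hgs}.} Inequality \eqref{eq:fast} has the shape of Theorem~\ref{th:hgs}, with $\alpha^2$ in the role of $\xi/m$. It can be computed from the data and it improves when the empirical error is small. It covers curved manifolds and needs no finiteness assumption on the data space. For instance, it holds in the feature space of any kernel with $\kappa(z,z)\le1$.

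\paragraph{Comparison with \citet{fmn}.} In Theorem~\ref{th:fmn}, $U$ is the number of flat pieces needed to approximate a manifold, and each piece costs $\eps^{-2}$ samples. In \eqref{eq:Phi}, only the $V/\tau^d$ coarsest pieces cost $\alpha^{-2}$ samples each. The finest pieces cost about one sample each.

\subsection{Testing the manifold hypothesis is cheaper than fitting a manifold}

\begin{theorem}\label{th:test}
Fix $d\ge1$ and $A>1$. Suppose that $\tau\le c$, $V\ge C\tau^d$ and $\eps\le c$, and put
\[
N_{\rm test}=\Phi(\sqrt\eps)=\frac{V}{\tau^d\,\eps}+\frac{V}{\tau^{d/2}\,\eps^{d/4}} .
\]
Then
\[
\frac{c\,N_{\rm test}}{\log^2(eN_{\rm test})}\le m_{\rm test}(\eps)\le C\,N_{\rm test}\log^5(eN_{\rm test}).
\]
\end{theorem}

\begin{theorem}\label{th:fit}
Fix $d\ge1$. Suppose that $\tau\le c$, $V\ge C\tau^d$ and $\eps\le c$, and put
\[
N_{\rm fit}=\Phi(\eps)=\frac{V}{\tau^d\,\eps^2}+\frac{V}{(\tau\eps)^{d/2}} .
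\]
Then
\[
\frac{c\,N_{\rm fit}}{\log^2(eN_{\rm fit})}\le m_{\rm fit}(\eps)\le C\,N_{\rm fit}\log^5(eN_{\rm fit}).
\]
\end{theorem}

Both upper bounds are attained by empirical risk minimisation. The test needs no slack in volume or reach: it rejects as soon as $\inf_{\cG(d,V,\tau)}L\ge A\eps$. The next statement isolates the dependence on the accuracy, for which Theorem~\ref{th:fmn} gives $\eps^{-2-d/2}$ in both problems.

\begin{corollary}
Fix $d,V,\tau,A$ as above. Up to factors polylogarithmic in $1/\eps$,
\[
m_{\rm test}(\eps)\asymp\eps^{-\max(1,\,d/4)},\qquad
m_{\rm fit}(\eps)\asymp\eps^{-\max(2,\,d/2)} .
\]
\end{corollary}

\begin{remark}
The threshold $d=4$ has a simple source. At scale $\tau2^{-j}$ there are about $K2^{jd}$ tangent planes, and each corrects its parent by about $\tau4^{-j}$. The squared corrections at this scale add up to $K\tau^22^{j(d-4)}$. Coarse scales dominate for $d<4$ and fine scales for $d>4$.
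\end{remark}

\begin{remark}
We do not determine the logarithmic factors or the dependence of the constants on $d$, and we make no claim about running time. The lower bounds use a large ambient dimension and disconnected manifolds.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Elements from the geometry of positive reach}

We use two standard facts about a compact boundaryless manifold $M\subset\R^D$ of reach at least $\tau$ (\citealp[Proposition 6.1 and Lemma 5.3]{nsw}; see also \citealp{reach}). First, its unit-speed geodesics have acceleration at most $1/\tau$. Second, for $p\in M$ and $r\le\tau/4$, the part of $M$ within distance $r$ of $p$ has volume at least $cr^d$.

\begin{lemma}\label{l:geometry}
Let $M\in\cG$.
\begin{enumerate}
\item[(i)] For $p\in M$ and $v\in T_pM$, we have $\dist(p+v,M)\le\|v\|^2/(2\tau)$.
\item[(ii)] For $h\le\tau$, every $h$-separated subset of $M$ has at most $CV/h^d$ points.
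\end{enumerate}
\end{lemma}

\begin{proof}
In $\R^D$, (i) is Taylor's formula along the geodesic from $p$ in the direction $v$. For (ii), add up the volumes of disjoint balls of radius $h/4$.

In $\cH$, let $P_D$ be the projection on the first $D$ vectors of an orthonormal basis. The unit secants $(q-p)/\|q-p\|$ of $M$ form a relatively compact set, because short secants approach the unit tangent bundle by \eqref{eq:federer}. Hence $P_D$ preserves all distances in $M$ up to a factor $1-o(1)$. For large $D$, the image $P_DM$ is then a manifold of volume at most $V$, and by \eqref{eq:federer} its reach is at least $(1-o(1))\tau$. Apply the finite-dimensional statements and let $D\to\infty$.
\end{proof}

The lower bounds need manifolds through prescribed points. Part (ii) below is a bump construction of the kind used by \citet{genovese} and \citet{al}.

\begin{lemma}\label{l:interp}
Suppose that $\tau\le1/12$ and $K\ge C$.
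\begin{enumerate}
\item[(i)] Any set of at most $cK$ points of norm at most $3/4$, with mutual distances at least $6\tau$, lies on a member of $\cG$.
\item[(ii)] Let $0<\eta\le\tau/12$. There are a finite-dimensional subspace $\cH_0$ and a finite set $\Gamma\subset\cH_0$ of points of norm at most $1/2$, with $|\Gamma|\gtrsim K(\tau/\eta)^{d/2}$, that have the following property. For any vectors $u_p\perp\cH_0$ of norm at most $1$, some member of $\cG$ contains all the points $p+\eta u_p$, $p\in\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), pass a round $d$-sphere of radius $\tau$ through each point. Distinct spheres are at least $2\tau$ apart, so their union satisfies \eqref{eq:federer}. It lies in the unit ball and has volume at most $V$.

For (ii), let $M_0$ be a union of $\lfloor cK\rfloor$ round $d$-spheres of radius $6\tau$, centred at the origin and lying in mutually orthogonal subspaces. Choose $c$ so that its volume is at most $2^{-d/2}V$, and let $\cH_0$ be its span. Points on different spheres are at distance $6\sqrt2\,\tau\ge8\tau$, so $M_0$ satisfies \eqref{eq:federer} with $4\tau$ in place of $\tau$.

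Put $h=\sqrt{12\tau\eta}\le\tau$, and let $\Gamma$ be a $2h$-separated subset of $M_0$ with $|\Gamma|\gtrsim K(\tau/h)^d$. The function $\varphi(y)=(1-\|y\|^2)_+^3$ is $C^2$, with $\|D\varphi\|\le2$ and $\|D^2\varphi\|\le6$. Define on $\cH_0$
\[
F(y)=\eta\sum_{p\in\Gamma}\varphi\Big(\frac{y-p}{h}\Big)u_p .
\]
At most one term is nonzero at any point, so $\|DF\|\le1$ and $\|D^2F\|\le1/(2\tau)$. The manifold $M=\{y+F(y):y\in M_0\}$ contains the required points, lies in the unit ball and has volume at most $V$.

It remains to check its reach. For $y,y'\in M_0$, let $v$ be the projection of $y'-y$ on $T_yM_0$. Then $v+DF(y)v$ is tangent to $M$ at $y+F(y)$, and
\[
\big\|y'+F(y')-y-F(y)-v-DF(y)v\big\|
\le\sqrt2\,\frac{\|y'-y\|^2}{8\tau}+\frac{\|y'-y\|^2}{4\tau}
\le\frac{\|y'-y\|^2}{2\tau}.
\]
The map $y\mapsto y+F(y)$ does not decrease distances, so \eqref{eq:federer} holds for $M$.
\end{proof}

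\subsection{A multiscale framework for manifolds}

We describe a manifold by a discrete \emph{skeleton} and one linear operator of small norm. The decomposition into corrections between tangent planes is that of geometric multi-resolution analysis \citep{acm}. For $t\in\R^d$ we write $\bar t=(1,t)\in\R^{d+1}$.

\begin{lemma}\label{l:skeleton}
Let $\alpha\in(0,1]$, and write $\Phi=\Phi(\alpha)$ and $\Lambda=\log(e/\alpha)$. There exist
\begin{itemize}
\item an integer $k\lesssim\Phi$ and a finite index set $\cV$;
\item a set $\cT\subset\mathbb B^d$ containing $0$ and the standard basis, with $|\cT|\lesssim\alpha^{-d}$;
\item a family of at most $\exp\big(C\Phi\log^2(e\Phi)\big)$ skeletons, each a $k$-tuple $(B_1,\dots,B_k)$ of matrices in $\R^{\cV\times(d+1)}$ with $\|B_a\bar t\|^2\lesssim\Lambda$ for all $a\in[k]$ and $t\in\cT$;
\end{itemize}
such that the following holds. For every $M\in\cG$ there are a skeleton and a linear map $W:\R^{\cV}\to\cH$ with
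\[
\|W\|_{\HS}^2\lesssim\Lambda\,\alpha^2\,\Phi,
\]
for which the set $Y=\{WB_a\bar t:a\in[k],\,t\in\cT\}$ is within Hausdorff distance $C\alpha$ of $M$.
\end{lemma}

\begin{proof}
Let $J\ge0$ be the least integer with $\tau4^{-J}\le\alpha$, so that $J+1\lesssim\Lambda$ and $K2^{Jd}\lesssim\Phi$. For $0\le j\le J$, put $h_j=\tau2^{-j}$ and let $\mathcal N_j$ be a maximal $h_j$-separated subset of $M$. By Lemma~\ref{l:geometry}, $|\mathcal N_j|\le k_j:=\lceil CK2^{jd}\rceil$. Set $k=k_J$. For $j\ge1$, give each point of $\mathcal N_j$ a parent in $\mathcal N_{j-1}$ within distance $h_{j-1}$.

\emph{Discs.} For $p\in\mathcal N_J$, choose a linear isometry $O_p:\R^d\to T_pM$ and consider the disc $y_p(t)=p+h_JO_pt$, $t\in\mathbb B^d$. By \eqref{eq:federer} and Lemma~\ref{l:geometry}(i), the union of these discs is within Hausdorff distance $h_J^2/(2\tau)\le\alpha/2$ of $M$.

\emph{Corrections.} Let $p=p_J,p_{J-1},\dots,p_0$ be the chain of ancestors of $p$, and let $\Pi_j$ be the orthogonal projection on the affine plane $p_j+T_{p_j}M$. A point $y$ of the disc at $p$ is within $h_J^2/(2\tau)\le h_J/2$ of some $q\in M$. Since $\|p-p_j\|\le2h_j-2h_J$, we have $\|q-p_j\|\le2h_j$. Then \eqref{eq:federer} gives $\|y-\Pi_jy\|\le3\tau4^{-j}$. As $\Pi_Jy=y$,
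\begin{equation}\label{eq:telescope}
y=\Pi_0y+\sum_{j=1}^J(\Pi_jy-\Pi_{j-1}y).
\end{equation}
The first term has norm at most $s_0=5$ and lies in the span of $p_0$ and $T_{p_0}M$. The term of index $j\ge1$ has norm at most $s_j=15\tau4^{-j}$ and lies in the span of $p_j-p_{j-1}$, $T_{p_j}M$ and $T_{p_{j-1}}M$. In each case the subspace has dimension at most $2d+1$ and depends only on $(j,p_j)$.

\emph{The operator.} Take an orthonormal basis of each of these subspaces and multiply it by $s_j$. Use the resulting vectors, padded with zeros, as the columns of $W$, indexed by
\[
\cV=\{(j,a,l):0\le j\le J,\ a\in[k_j],\ l\in[2d+1]\}.
\]
The sequence $K\tau^22^{j(d-4)}$ is monotone in $j$. At $j=0$ it is at most $K\le\alpha^2\Phi$, and at $j=J$ it is at most $\alpha^2K2^{Jd}\lesssim\alpha^2\Phi$. Therefore
\[
\|W\|_{\HS}^2\lesssim K+\sum_{j=1}^JK\tau^22^{j(d-4)}\lesssim\Lambda\alpha^2\Phi .
\]

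\emph{The skeleton.} Each term of \eqref{eq:telescope} is affine in $t$. So $y_p(t)=WB\bar t$ for a matrix $B$ with at most $(2d+1)(J+1)$ nonzero rows. Every coordinate of $B\bar t$ lies in $[-1,1]$ for all $t\in\mathbb B^d$, and hence so does every entry of $B$. Round these entries towards zero to multiples of $\alpha$. This moves $WB\bar t$ by at most $C\alpha\sum_js_j\lesssim\alpha$. The rounded matrix satisfies $\|B\bar t\|^2\lesssim\Lambda$.

The rounded matrices, with repetitions if there are fewer than $k$, form the skeleton. Let $\cT$ be an $\alpha$-net of $\mathbb B^d$, enlarged by $0$ and the standard basis. The claim about $Y$ follows. Finally, $|\cV|\lesssim\Phi$, so the number of possible rounded matrices is at most $(C\Phi/\alpha)^{C\Lambda}$. Since $\alpha^{-2}\le\Phi$ and $k\lesssim\Phi$, the bound on the number of skeletons follows.
\end{proof}

One consequence, used in the lower bounds, is that a manifold cannot extend far in many orthogonal directions.

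\begin{corollary}\label{c:directions}
For $M\in\cG$ and a unit vector $e$, let $g_M(e)=\sup_{y\in M}|\langle y,e\rangle|$. For orthonormal $e_1,\dots,e_s$ and $\alpha\in(0,1]$,
\[
\sum_{i=1}^sg_M(e_i)\lesssim\alpha\Big(s+\log(e/\alpha)\sqrt{s\,\Phi(\alpha)}\Big).
\]
In particular, $\frac1s\sum_ig_M(e_i)\to0$ as $s\to\infty$, uniformly over $\cG$.
\end{corollary}

\begin{proof}
Lemma~\ref{l:skeleton} gives $g_M(e_i)\lesssim\alpha+\sqrt\Lambda\,\|W^*e_i\|$, and $\sum_i\|W^*e_i\|\le\sqrt s\,\|W\|_{\HS}$. For the last claim, let $s\to\infty$ and then $\alpha\to0$.
\end{proof}

\subsection{Combinatorics preliminaries}

We now replace $W$ with a histogram. The construction is the perceptron argument that \citet{zhang} used for linear classes. The same balls-into-boxes count appears in \citet{hgs}.

\begin{lemma}\label{l:histogram}
Let $u_1,\dots,u_R$ have norm at most $\beta_1$ in a Hilbert space, and let $\alpha,\beta_2>0$. Put $N=\lfloor\beta_1^2\beta_2^2/\alpha^2\rfloor$. For every $w$ with $\|w\|\le\beta_2$, there are nonnegative integers $(n_r^+,n_r^-)_{r\in[R]}$ with sum at most $N$ such that
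\[
w'=\frac{\alpha}{\beta_1^2}\sum_{r=1}^R(n_r^+-n_r^-)u_r
\quad\text{satisfies}\quad
\max_r|\langle u_r,w-w'\rangle|\le\alpha .
\]
The number of such histograms is $\binom{2R+N}{N}\le(2R+1)^N$.
\end{lemma}

\begin{proof}
Start from the empty histogram. Whenever $\pm\langle u_r,w-w'\rangle>\alpha$, add one to $n_r^\pm$. This decreases $\|w-w'\|^2$ by more than $\alpha^2/\beta_1^2$, so it happens at most $N$ times. A histogram is a placement of $N$ balls into $2R+1$ boxes, where the last box holds the unused balls.
\end{proof}

The lemma recovers inner products, whereas we need distances, including small ones. We therefore expand each squared distance around a nearby anchor built from the sample. For single centres this device is familiar from clustering \citep[see, e.g.,][]{bucarelli}. For discs we choose the anchors by maximising a determinant, as for barycentric spanners \citep{ak}.

\begin{proposition}\label{p:codebook}
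Let $\alpha\in(0,1]$ and $n\ge\Phi(\alpha)$, and let $x_1,\dots,x_n$ lie in the unit ball. There is a finite set $\cF_\alpha\subset[0,\infty)^n$ with
\[
\log|\cF_\alpha|\lesssim\Phi(\alpha)\log^3(en)
\]
such that for every $M\in\cG$, some $f\in\cF_\alpha$ satisfies $f_i\le\dist(x_i,M)\le f_i+C\alpha$ for all $i\in[n]$.
\end{proposition}

\begin{proof}
Write $\Phi=\Phi(\alpha)$. We assign to $M$ a code in three parts, and show that it determines the distances up to $C\alpha$.

\emph{First part: the skeleton.} We record the skeleton given by Lemma~\ref{l:skeleton}. Let $W$ be the accompanying operator.

\emph{Second part: the anchors.} Fix $a\in[k]$ and write $y(t)=WB_a\bar t$. For $t\in\cT$, let
\[
\rho(t)=\alpha+\min_i\|y(t)-x_i\|\lesssim1 .
\]
Choose $t_0,\dots,t_d\in\cT$ to maximise the absolute determinant of the vectors $\bar t_l/\rho(t_l)$. The maximum is positive because $\cT$ contains an affine basis. Let $x_{i_l}$ be a sample point nearest to $y(t_l)$, and let $z_a$ be the affine map with $z_a(t_l)=x_{i_l}$.

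By Cramer's rule, every $t\in\cT$ satisfies $\bar t/\rho(t)=\sum_l\lambda_l\bar t_l/\rho(t_l)$ with $|\lambda_l|\le1$. Since $y-z_a$ is linear in $\bar t$,
\begin{equation}\label{eq:anchor}
\|y(t)-z_a(t)\|\le\rho(t)\sum_{l=0}^d\frac{\|y(t_l)-x_{i_l}\|}{\rho(t_l)}\le(d+1)\rho(t).
\end{equation}
Let $Q_a$ be a $(d+1)\times(d+1)$ matrix with $\|Q_a\bar t\|=\|y(t)-z_a(t)\|$ for all $t$. Its entries are bounded by $C$, as follows from \eqref{eq:anchor} at $0$ and at the basis vectors. Round them to multiples of $\alpha$ to obtain $Q_a'$.

We record $(t_l,i_l)_{0\le l\le d}$ and $Q'_a$ for each $a$. The logarithm of the number of possibilities is at most $C\Phi\log(en)$.

\emph{Third part: the histogram.} The first two parts determine the rank-one operators
\[
\frac{x_i-z_a(t)}{\|x_i-z_a(t)\|}\otimes B_a\bar t,
\qquad i\in[n],\ a\in[k],\ t\in\cT,
\]
where $0/0$ is read as $0$. There are at most $nk|\cT|\le(en)^C$ of them, and their Hilbert--Schmidt norms are at most $\beta_1=C\sqrt\Lambda$. Apply Lemma~\ref{l:histogram} to $W$ with $\beta_2=C\alpha\sqrt{\Lambda\Phi}$. We obtain a histogram with at most $C\Lambda^2\Phi$ balls. It defines an operator $W'$ such that, for all $i,a,t$,
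\begin{equation}\label{eq:inner}
\big|\langle x_i-z_a(t),(W-W')B_a\bar t\rangle\big|\le\alpha\,\|x_i-z_a(t)\| .
\end{equation}
The logarithm of the number of histograms is at most $C\Phi\log^3(en)$. The same bound therefore holds for the number of complete codes.

\emph{Decoding.} Fix $i,a,t$, and abbreviate $y=WB_a\bar t$, $z=z_a(t)$ and $s=\|x_i-y\|$. Then
\[
s^2=\|x_i-z\|^2-2\langle x_i-z,y-z\rangle+\|Q_a\bar t\|^2,
\]
while the code determines
\[
\Delta=\|x_i-z\|^2-2\langle x_i-z,W'B_a\bar t-z\rangle+\|Q'_a\bar t\|^2 .
\]
Since $\rho(t)\le s+\alpha$, inequality \eqref{eq:anchor} shows that $\|Q_a\bar t\|$ and $\|x_i-z\|$ are at most $C(s+\alpha)$. Together with \eqref{eq:inner} and $\|(Q_a-Q_a')\bar t\|\lesssim\alpha$, this gives $|\Delta-s^2|\lesssim\alpha(s+\alpha)$. Considering the cases $s\ge\alpha$ and $s<\alpha$ separately, we get $|\sqrt{\Delta_+}-s|\lesssim\alpha$.

Thus $\tilde f_i=\min_{a,t}\sqrt{\Delta_+}$ is within $C\alpha$ of $\dist(x_i,Y)$, and hence within $C_1\alpha$ of $\dist(x_i,M)$ for a constant $C_1$. The vector $f_i=(\tilde f_i-C_1\alpha)_+$ depends only on the code and has the required property.
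\end{proof}

\subsection{Proof of Theorem~\ref{th:uniform}}

We put a uniform prior on each finite set of codes, which amounts to a union bound, and we chain over the accuracies. The use of sup-norm covers to obtain bounds of the form \eqref{eq:fast} follows \citet{sst}.

Write $\Phi=\Phi(\alpha)$. It suffices to prove the conclusion with $C\alpha$ in place of $\alpha$ when
\[
m\ge\Phi\log^5(e\Phi)+\alpha^{-2}\log(1/\delta),
\]
because $\Phi(\alpha/C)\lesssim\Phi(\alpha)$. This condition implies $m\ge\Phi\ge\alpha^{-2}$ and $\Phi\log^5(em)\lesssim m$.

Let $x_{m+1},\dots,x_{2m}$ be a second independent sample, with empirical error $\hat L'$. Exchanging $x_i$ and $x_{m+i}$ according to independent uniform signs $\sigma_i$ leaves the joint law unchanged. We condition on the $2m$ points and argue over the signs.

Let $\alpha_j=2^{-j}$ for $0\le j\le j_*$, where $\alpha\le\alpha_{j_*}<2\alpha$. Then $j_*+1\lesssim\log(em)$, and
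\begin{equation}\label{eq:monotone}
\alpha_j^2\Phi(\alpha_j)\le2\alpha^2\Phi .
\end{equation}
Indeed, for $d\ge4$ the function $u\mapsto u^2\Phi(u)$ is nonincreasing, and for $d<4$ it lies between $K$ and $2K$ on $(0,1]$.

For $M\in\cG$, write $\omega_i=\dist(x_i,M)$. Let $f^{(j)}\in\cF_{\alpha_j}$ be given by Proposition~\ref{p:codebook} with $n=2m$, and put $f^{(-1)}=0$. Define $v^{(j)}_i=(f_i^{(j)})^2-(f_i^{(j-1)})^2$. The approximations are from below and $\omega_i\le2$, so
\begin{equation}\label{eq:links}
|v_i^{(j)}|\lesssim\alpha_j\omega_i,\qquad
\Big|\omega_i^2-\sum_{j=0}^{j_*}v_i^{(j)}\Big|\lesssim\alpha\,\omega_i .
\end{equation}
As $M$ varies, $v^{(j)}$ takes at most $e^{H_j}$ values. By \eqref{eq:monotone} we may take $H_j\lesssim(\alpha/\alpha_j)^2\Phi\log^3(em)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$, all $j$ and all $M$ satisfy
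\[
\Big|\sum_{i=1}^m\sigma_i\big(v^{(j)}_i-v^{(j)}_{m+i}\big)\Big|
\le2\|v^{(j)}\|\sqrt{H_j+\log(2^{j+3}/\delta)} .
\]
We have $\|\omega\|^2=m(\hat L(M)+\hat L'(M))$, whatever the signs. Summing over $j$ and using \eqref{eq:links}, the exchanged samples satisfy
\[
|\hat L(M)-\hat L'(M)|
\lesssim\sqrt{\hat L(M)+\hat L'(M)}
\left(\alpha\sqrt{\frac{\Phi\log^5(em)}{m}}+\sqrt{\frac{\log(e/\delta)}{m}}+\alpha\right).
\]
The bracket is at most $C\alpha$. Hence, for a constant $C_2$,
\begin{equation}\label{eq:double}
\PP\Big(\sup_{\cG}\big|\sqrt{\hat L}-\sqrt{\hat L'}\big|>C_2\alpha\Big)\le\delta/2 .
\end{equation}

It remains to remove the second sample. For a fixed $M$ with $L(M)>0$,
\[
\E\Big(\sqrt{\hat L'(M)}-\sqrt{L(M)}\Big)^2\le\frac{\operatorname{Var}\hat L'(M)}{L(M)}\le\frac4m ,
\]
and the left side vanishes if $L(M)=0$. So $|\sqrt{\hat L'(M)}-\sqrt{L(M)}|\le3\alpha$ with probability at least $1/2$. If some $M$ has $|\sqrt{L(M)}-\sqrt{\hat L(M)}|>(C_2+3)\alpha$, then given the first sample the event in \eqref{eq:double} has probability at least $1/2$. Such an $M$ therefore exists with probability at most $\delta$. \qed

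\subsection{Proof of Theorem~\ref{th:test}}

\paragraph{Upper bound.} Apply Theorem~\ref{th:uniform} with $\delta=1/3$ and $\alpha=\min\{1,(\sqrt A-1)/3\}\sqrt\eps$. Accept if and only if $\inf_\cG\sqrt{\hat L}\le\sqrt\eps+\alpha$. On the event of that theorem, the test accepts when $\inf_\cG L\le\eps$. It rejects when $\inf_\cG L\ge A\eps$, because $\sqrt{A\eps}-\alpha>\sqrt\eps+\alpha$. This covers the second case of Definition~\ref{def:test}, since $\cG\subset\cG(d,AV,\tau/A)$.

\paragraph{Lower bound.} We use the fact that the histogram of a small sample does not reveal whether a distribution has few atoms. The next lemma is a version of the moment-matching arguments for support size \citep{rrss,vv,wy}. We prove it in the form we need.

\begin{lemma}\label{l:support}
For every $n\ge1$ and every probability measure $\lambda$ on $\cH$, there are random probability measures $\nu_0,\nu_1$ with the following properties.
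\begin{enumerate}
\item[(a)] The measure $\nu_0$ is a finite mixture of point masses. Their locations are independent draws from $\lambda$, independent of the weights. With probability at least $0.99$ there are at most $s(n)=Cn\log^2(en)$ of them.
\item[(b)] With probability at least $0.99$, $\nu_1\ge\lambda/4$.
\item[(c)] The unconditional laws of an $n$-sample from $\nu_0$ and of an $n$-sample from $\nu_1$ are within total variation distance $0.1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $n$ exceeds a large absolute constant. Put $n'=4n$ and $q=\lceil2\log_2n'\rceil$. The Fej\'er kernel $F(\theta)=\frac1q|\sum_{l=0}^{q-1}e^{\mathrm il\theta}|^2$ has degree $q-1$ and mean $1$, and $F(0)=q$. For $0\le i<4q$, set
\[
\theta_i=\frac{\pi i}{2q},\qquad u_i=\sin^2(\theta_i/2),\qquad\gamma_i=\frac{F(\theta_i)}{2q}.
\]
The average over $2q$ equally spaced angles integrates trigonometric polynomials of degree less than $2q$ exactly. With the convention $0^0=1$, it follows that
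\begin{equation}\label{eq:moments}
\sum_{i\text{ odd}}\gamma_iu_i^r=\sum_{i\text{ even}}\gamma_iu_i^r\qquad(0\le r\le q).
\end{equation}
Both sums equal $1$ for $r=0$, and $\gamma_0=1/2$.

For each parity we build a random measure. For every $i\ne0$ of that parity, place a Poisson number of atoms, with mean $n'\gamma_i/u_i$, at independent locations drawn from $\lambda$. Give each of these atoms weight $u_i/n'$. For the even parity, add $\lambda/2$. The total mass $Z$ has mean $1$ and variance at most $1/n'$, so $Z\in[1/2,2]$ with probability $1-o(1)$.

Normalise the odd measure to obtain $\nu_0$ (using a single atom if $Z=0$), and the even one to obtain $\nu_1$. Property (b) follows. For odd $i$ we have $u_i\ge1/(4q^2)$, so there are at most $8q^2n'$ atoms when $Z\le2$. This proves (a).

For (c), draw a Poisson process whose intensity is $n'$ times the unnormalised measure. Count each draw from $\lambda/2$ as a new atom. The numbers of atoms drawn exactly $j$ times, for $j\ge1$, are independent Poisson variables with means
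\[
n'\sum_i\gamma_i\,e^{-u_i}u_i^{j-1}/j!\,,
\]
where $i$ runs over the given parity. Given these numbers, the locations are independent draws from $\lambda$ in both constructions. So the total variation distance between the two processes is at most the sum over $j$ of the absolute differences of the means. Expanding the exponential and using \eqref{eq:moments}, this sum is at most
\[
n'\sum_{r>q}\frac{2^r}{r!}\le n'e^42^{-q}=o(1).
\]
Each process has at least $n$ points with probability $1-o(1)$. In that case, $n$ of its points chosen in random order form an $n$-sample from the normalised measure.
\end{proof}

In each case below we build two priors on $\mu$. Under the first, the test must accept with prior probability at least $0.98$. Under the second, it must reject with prior probability at least $0.99$. The laws of the sample will be within total variation distance $0.2$. This excludes a valid test, because $0.98\cdot\frac23-(\frac13+0.01)>0.2$.

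We use the following observation in both cases. Let $e_1,\dots,e_D$ be orthonormal. Let $\lambda$ be the law of $p+\eta e_l$, where $l$ is uniform on $[D]$ and $p$ is orthogonal to all the $e_l$. Then $\dist(p+\eta e_l,M)^2\ge\eta^2-2\eta g_M(e_l)$. By Corollary~\ref{c:directions}, applied to the larger class, for $D$ large enough we have
\begin{equation}\label{eq:diffuse}
\int\dist(x,M)^2\,\lambda(dx)\ge\eta^2/2\qquad\text{for all }M\in\cG(d,AV,\tau/A).
\end{equation}

\emph{Case 1: $K/\eps\ge K(\tau/\sqrt\eps)^{d/2}$.} Take $p=0$ and $\eta=1/2$, and let $e_0$ be a further orthonormal vector. Let $n$ be the largest integer with $s(n)+1\le cK$, where $c$ is the constant of Lemma~\ref{l:interp}(i). Then $n\gtrsim K/\log^2(eK)$. With $\beta=32A\eps\le1$, define
\[
\mu_b=(1-\beta)\delta_{e_0/2}+\beta\nu_b,\qquad b\in\{0,1\}.
\]
On the event in (a), Lemma~\ref{l:interp}(i) shows that $\mu_0$ is supported on a member of $\cG$. On the event in (b), \eqref{eq:diffuse} shows that under $\mu_1$ every member of the larger class has error at least $\beta/32=A\eps$.

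An $m$-sample from $\mu_b$ uses more than $n$ draws from $\nu_b$ with probability at most $m\beta/n$. So the total variation distance is at most $0.2$ when $m\le n/(10\beta)$. Hence $m_{\rm test}(\eps)\gtrsim K/(\eps\log^2(eK))$, as required.

\emph{Case 2: $K(\tau/\sqrt\eps)^{d/2}>K/\eps$.} Then $\tau/\sqrt\eps>\eps^{-2/d}$. As $\eps\le c$, the number $\eta=\sqrt{8A\eps}$ is at most $\tau/12$. Take $\Gamma$ from Lemma~\ref{l:interp}(ii), so that $|\Gamma|\gtrsim N_{\rm test}$. Let the $e_l$ be orthogonal to $\cH_0$, and let $p$ be uniform on $\Gamma$ and independent of $l$. Take $n=m$ and $\mu_b=\nu_b$.

On the event in (b), under $\mu_1$ every member of the larger class has error at least $\eta^2/8=A\eps$.

For $\mu_0$, call an atom $p+\eta e_l$ isolated if no other atom was drawn with the same $p$. Given weights with at most $s(m)$ atoms, the expected mass of the atoms that are not isolated is at most $s(m)/|\Gamma|$. So with probability at least $0.98$ this mass is at most $100s(m)/|\Gamma|$. Apply Lemma~\ref{l:interp}(ii) with $u_p=e_l$ for the isolated atoms and $u_p=0$ for all other $p$. The resulting manifold contains the isolated atoms and is within $\eta$ of the others. Its error is at most $800A\eps\,s(m)/|\Gamma|$. This is at most $\eps$ when $m\le cN_{\rm test}/\log^2(eN_{\rm test})$. \qed

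\subsection{Proof of Theorem~\ref{th:fit}}

\paragraph{Upper bound.} Apply Theorem~\ref{th:uniform} with $\alpha=\delta=\eps/13$, and let $\hat M$ minimise $\hat L$ over $\cG$ to within $\alpha$. On the event of that theorem, $|L-\hat L|\le4\alpha$ throughout $\cG$, so the excess error of $\hat M$ is at most $9\alpha$. It is always at most $4$, so its expectation is at most $9\alpha+4\delta=\eps$.

\paragraph{Lower bound.} Fix an estimator $\hat M$. In each case we give a prior on $\mu$ under which its expected excess error exceeds $\eps$.

\emph{Case 1: $K(\tau/\eps)^{d/2}>K/\eps^2$.} Then $\tau/\eps>\eps^{-4/d}$, so $\eta=6\eps$ is at most $\tau/12$. Take $\Gamma$ from Lemma~\ref{l:interp}(ii), so that $|\Gamma|\gtrsim N_{\rm fit}$. Let $e_1,\dots,e_D$ be orthonormal and orthogonal to $\cH_0$. For each $p\in\Gamma$, draw $l(p)$ independently and uniformly from $[D]$. Let $\mu$ be uniform on the points $p+e_{l(p)}/2$.

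Some member of $\cG$ contains all the points $p+\eta e_{l(p)}$, so $\inf_\cG L\le(1/2-\eta)^2\le1/4-3\eps$. On the other hand,
\[
L(\hat M)\ge\frac14-\frac1{|\Gamma|}\sum_{p\in\Gamma}g_{\hat M}(e_{l(p)}).
\]
If $p$ does not appear in the sample, then $l(p)$ is still uniform given the sample. By Corollary~\ref{c:directions}, its term has expectation $o(1)$ as $D\to\infty$. At most $m$ points $p$ do appear, and their directions are distinct with probability $1-o(1)$. By the same corollary with $\alpha=\eps$, their terms then add up to at most
\[
C\eps\Big(m+\log(e/\eps)\sqrt{mN_{\rm fit}}\Big).
\]
This is at most $\eps|\Gamma|$ when $m\le cN_{\rm fit}/\log^2(eN_{\rm fit})$. The expected excess error is then at least $2\eps-o(1)$.

\emph{Case 2: $K/\eps^2\ge K(\tau/\eps)^{d/2}$.} It suffices to show that the expected excess error is at least $c\min\{1,\sqrt{K/m}\}$. We perturb the weights of a finite configuration, as \citet{bll} did for quantisers. Here the optimal manifold is unknown, so we compare $\hat M$ with its own rotations.

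\emph{The configuration.} Let $n=\lfloor cK\rfloor$ and $b=1/8$. Take orthonormal vectors $e_1,\dots,e_n$, and two-dimensional subspaces $P_1,\dots,P_n$ orthogonal to each other and to all the $e_i$. Consider the circles of radius $b$ centred at $e_i/2$ in the planes $e_i/2+P_i$. By Lemma~\ref{l:interp}(i), for suitable $c$ some member of $\cG$ contains $40$ equally spaced points of each circle. So every $\mu$ supported on the circles has
\[
\inf_\cG L\le(\pi b/40)^2\le b^2/128 .
\]
By Lemma~\ref{l:geometry}(ii), there is an integer $J$, depending only on $d$, such that each $M\in\cG$ contains a $\tau$-net of at most $Jn/4$ points. Put $q=2J+1$, and let $U_i$ be the vertex set of a regular $q$-gon on the $i$th circle.

A point equidistant from three vertices of $U_i$ projects to the centre of the circle, so its distance to them is at least $b$. Distances to the vertices depend only on the projection on the plane and on the distance to the plane. By compactness in $\R^3$, there is therefore $\zeta\in(0,b/8]$, depending only on $q$, such that:
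\begin{quote}
$(*)$ if a point is within $b/2$ of three distinct vertices of $U_i$, then two of these three distances differ by more than $2\zeta$.
\end{quote}
We may assume $\tau\le\zeta$.

\emph{The prior.} Draw $\sigma_i$ uniformly from $U_i$, independently over $i$. Let $\mu$ give each $u\in U_i$ the mass
\[
\frac1n\Big(\frac{1-\theta}{q}+\theta\,\mathbf 1\{u=\sigma_i\}\Big),
\qquad\theta=\sqrt{\frac{n}{128q^3\max(m,n)}} .
\]
Write $\ell(u)=\dist(u,\hat M)^2$. Rotating the planes $P_i$ independently by multiples of $2\pi/q$ preserves $\cG$ and each $U_i$. One such rotation moves a minimiser of $\ell$ on $U_i$ to $\sigma_i$ for every $i$. Comparing $\hat M$ with its image gives
\begin{equation}\label{eq:rotation}
L(\hat M)-\inf_\cG L\ge\frac\theta n\sum_{i=1}^n\Big(\ell(\sigma_i)-\min_{U_i}\ell\Big).
\end{equation}

\emph{A good manifold treats the vertices unequally.} Let $E_i$ be the event that $\max_{U_i}\sqrt\ell-\min_{U_i}\sqrt\ell>\zeta$. We claim that if the excess error is at most $b^2/128$, then $E_i$ holds for at least half of the indices.

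Indeed, we then have $L(\hat M)\le b^2/64$, so $\min_{U_i}\sqrt\ell\le b/4$ for at least three quarters of the indices. The balls of radius $1/4$ around the points $e_i/2$ are disjoint, so at least three quarters of them contain at most $J$ points of the net of $\hat M$. Take an index with both properties and suppose that $E_i$ fails. Each vertex of $U_i$ then has a net point at distance between $\min_{U_i}\sqrt\ell$ and $\min_{U_i}\sqrt\ell+2\zeta\le b/2$. This net point lies in the $i$th ball. Since $q>2J$, one net point serves three vertices, which contradicts $(*)$. The claim follows.

\emph{Conclusion.} If the excess error exceeds $b^2/128$ with probability at least $1/2$, we are done. Otherwise the claim gives $\frac1n\sum_i\PP(E_i)\ge1/4$.

Changing $\sigma_i$ alone changes $\mu$ by at most $4q\theta^2/n$ in $\chi^2$ divergence, and hence in relative entropy. By Pinsker's inequality, it changes the law of the sample by at most $\sqrt{2q\theta^2m/n}\le1/(8q)$ in total variation. Let $\hat u_i$ maximise $\ell$ on $U_i$. Both $\hat u_i$ and $E_i$ are determined by $\hat M$, so
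\[
\PP(E_i,\ \hat u_i=\sigma_i)
=\frac1q\sum_{u\in U_i}\PP(E_i,\ \hat u_i=u\mid\sigma_i=u)
\ge\frac{\PP(E_i)}{q}-\frac1{8q}.
\]
On this event, the $i$th term of the sum in \eqref{eq:rotation} is at least $\zeta^2$. The expected excess error is therefore at least $\theta\zeta^2/(8q)\gtrsim\min\{1,\sqrt{K/m}\}$. \qed

\end{document}
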